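# PROBIO: STOCHASTIC BILEVEL OPTIMIZATION OF PERFORMATIVE RISK WITH NEAR-OPTIMAL EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonconvex bilevel problems in which the data at both levels respond to the deployed decisions through unknown location maps. The AdaBiO algorithm reaches $\|\nabla\Phi\|^2\le\epsilon$ with $\widetilde O(\epsilon^{-2})$ derivative evaluations and as many fresh base samples. Its additional exploratory samples grow with the product of the decision dimension $d$, the data dimension $m$, and the squared size of the trajectory. Under the same assumptions we propose ProBiO, which uses $\widetilde O(\epsilon^{-3/2})$ evaluations and can be run with two samplers. The first explores once, with $\widetilde O(\kappa^2d/\epsilon+\kappa\sqrt{dm/\epsilon})$ samples, where $\kappa$ is the condition number. Afterwards it deploys no model worse than the initial one. The second uses $\widetilde O(\kappa^6d(d+m)/\epsilon)$ samples in total, base samples included. We prove lower bounds of order $\kappa^2d/\epsilon$ for exploration and $\kappa^6/\epsilon$ for the total.

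## 1 INTRODUCTION

In bilevel learning, an upper-level (UL) decision is judged through the solution of a lower-level (LL) problem. When the decisions concern people, as in credit scoring, deploying them also changes the data (Perdomo et al., 2020; Lu, 2023). To learn this response a lender must try policies that it does not believe in. Such exploratory samples are more costly than samples collected under a good policy.

We consider the problem posed by Anonymous (2026):
$$\min_{x\in\mathbb R^{d_x}}\Phi(x)=\mathbb E_{\xi\sim\mathcal C(y^*(x))}f(x,y^*(x);\xi),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\zeta\sim\mathcal D(x)}g(x,y;\zeta).$$
Here $\mathcal D(x)$ is the law of $\zeta^{(0)}+A^{(d)}x$ and $\mathcal C(y)$ is the law of $\xi^{(0)}+A^{(c)}y$. The matrices and the base laws are unknown. Put $d=d_x+d_y$ and $m=d_\zeta+d_\xi$. A point is $\epsilon$-stationary if $\|\nabla\Phi\|^2\le\epsilon$, and all cited rates are converted to this convention.

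Theorem 1 of that work, on AdaBiO, is the best guarantee we know for this problem. It has three costs that we reduce.

First, AdaBiO simulates data from an estimated matrix, so the estimation error is multiplied by the largest iterate norm $D$. This factor can dominate. For $\Phi(x)=\sin(2\sqrt\epsilon x)$, every $\epsilon$-stationary point has $|x|\ge\pi/(6\sqrt\epsilon)$, and the sampling rule in its Eq. (163) then takes $\Omega(\epsilon^{-2})$ samples.

Second, it estimates the matrices in Frobenius norm. This puts a factor of order $dm$ into its constants (its Eq. (35)).

Third, it uses order $\epsilon^{-2}$ derivative evaluations. Each needs a fresh draw from an unknown base law, and these draws are not included in its sample complexity.

### 1.1 Contributions

- **ProBiO algorithm.** Our main estimator uses the estimated matrices only as derivatives, never to generate data. It permits variance reduction even when the estimates are far from the true matrices in operator norm.
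- **Convergence and complexity analysis.** All four computational bounds of AdaBiO improve in both $\epsilon$ and $\kappa$. The sample bounds no longer depend on the trajectory, and the data dimension leaves the leading term of the exploration bound.
- **Lower bounds.** Up to logarithms, that leading term is optimal in $\kappa$, $d$ and $\epsilon$, in the sense of Theorem 2(a). The total sample count of our second sampler is optimal in $\kappa$ and $\epsilon$.

Table 1: Complexities up to logarithms. Gc counts gradients, JV Jacobian-vector products, and HV Hessian-vector products. The last two columns hold $\kappa$ fixed.

| Algorithm | Gc$(f)$ | Gc$(g)$ | JV | HV | Map samples | Other samples |
|---|---|---|---|---|---|---|
| AdaBiO | $\kappa^5\epsilon^{-2}$ | $\kappa^9\epsilon^{-2}$ | $\kappa^5\epsilon^{-2}$ | $\kappa^7\epsilon^{-2}$ | $dm(1+D^2)/\epsilon$ | $\epsilon^{-2}$ |
| ProBiO, on-policy | $\kappa^3\epsilon^{-1.5}$ | $\kappa^8\epsilon^{-1.5}$ | $\kappa^4\epsilon^{-1.5}$ | $\kappa^5\epsilon^{-1.5}$ | $d/\epsilon+\sqrt{dm/\epsilon}$ | $\epsilon^{-1.5}$ |
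| ProBiO, replay | $\kappa^3\epsilon^{-1.5}$ | $\kappa^{6.5}\epsilon^{-1.5}$ | $\kappa^4\epsilon^{-1.5}$ | $\kappa^5\epsilon^{-1.5}$ | $(d+m)\min\{d,1+D^2\}/\epsilon$ | $dm/\epsilon$ |

## 2 PROPOSED PROBIO ALGORITHM

We treat both maps at once by writing $\omega=\omega^{(0)}+Au\sim\mathcal P(u)$. The tuple $(u,\omega,A,\mathcal P)$ stands for $(x,\zeta,A^{(d)},\mathcal D)$ or $(y,\xi,A^{(c)},\mathcal C)$, and $u_0$ is the initial decision.

The problem parameters $\kappa,\sigma,\Delta$ are defined in Section 3. Fix $\epsilon\in(0,1]$, a failure probability $p\in(0,1/2]$, and a trade-off parameter $\lambda\in[\sqrt\kappa,\kappa^2]$. Set
$$s=\frac{\sqrt\epsilon}{2000\kappa^3},\quad \tau_2=s,\quad\tau_3=20\kappa^2s,\quad\delta=\frac s{400},\quad K=\lceil5\kappa\rceil,\quad R=\Big\lfloor\frac{6\Delta}{s\sqrt\epsilon}\Big\rfloor+1 .$$
The parameters $k_0,n_0,\theta,\varsigma$ are set in Appendix E, and $J,C_1$ in Appendix F.

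### 2.1 Distribution Map Estimation

**On-policy sampler.** Fix a probing radius $\rho>0$. For each coordinate $j$, take $k_0$ samples at each of $u_0\pm\rho e_j$. Estimate column $j$ of $A$ by the difference of the two sample means divided by $2\rho$. Doing this twice gives independent estimates $\widehat A$ and $\widetilde A$. The two maps together use $4k_0d$ samples, and there is no further exploration.

**Replay sampler.** Store a pool of $n_0$ samples from $\mathcal P(u_0)$, and set $V=I$ and $W=0$. To *measure* a vector $w$, draw $\omega\sim\mathcal P(u_0+w)$ and $\omega'\sim\mathcal P(u_0)$, add $(\omega-\omega')w^\top$ to $W$, and add $ww^\top$ to $V$. Let
$$\beta(V)=1+4\sigma\sqrt{\log\big(8\cdot5^m\det(V)^{1/2}/p\big)}.$$
When a decision $u=u_0+w$ is needed for the first time, perform rounds until
$$\beta(V)^2\max\{w^\top V^{-1}w,\ \|V^{-1}\|\}\le\delta^2.\tag{1}$$
Each round measures $w$ and then $\sqrt d\,e_j$, with $j$ cycling through the coordinates. Then store the shift $\mu(u)=WV^{-1}w$. The first decision treated is $u_0$, and $\widehat A$ is the value of $WV^{-1}$ after that call.

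### 2.2 Performative Hypergradient Estimation

A state is a triple $z=(x,y,v)$ with $v\in\mathbb R^{d_y}$. We track four fields $F_i(z)=P_i\,\mathbb E_{\omega\sim\mathcal P(u)}h_i(z;\omega)$, defined below. The last four columns give the sensitivity to the data, the noise scale, the change per iteration, and the target accuracy.

| $i$ | $h_i$ | $u$ | $P_i$ | $\Lambda_i$ | $\nu_i$ | $\ell_i$ | $a_i$ |
|---|---|---|---|---|---|---|---|
| 1 | $(\nabla_xf,\nabla_yf,\nabla_\xi f)$ | $y$ | $b\mapsto(b_x,\ b_y+A^\top b_\xi)$ | $1$ | $1$ | $\kappa s$ | $\kappa^2s$ |
| 2 | $\nabla_yg$ | $x$ | $I$ | $1$ | $1$ | $\lambda s$ | $s/4$ |
| 3 | $\nabla^2_{yy}g\,v$ | $x$ | $I$ | $\kappa$ | $\sqrt\kappa$ | $\kappa^{5/2}s$ | $\kappa^2s$ |
| 4 | $(\nabla^2_{xy}g\,v,\nabla^2_{\zeta y}g\,v)$ | $x$ | $b\mapsto b_x+A^\top b_\zeta$ | $\kappa$ | $\kappa$ | $\kappa^3s$ | $\kappa^3s$ |

Write $F_1=(F_1^x,F_1^y)$, $F_3=H(x,y)v$ and $F_4=B(x,y)v$. Implicit differentiation (Anonymous, 2026, Eqs. (4)–(5)) gives
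$$\nabla\Phi(x)=\big(F_1^x-BH^{-1}F_1^y\big)(x,y^*(x)).\tag{2}$$

A sampler supplies *level draws* $X_i(z)$ for $F_i(z)$ and *difference draws* $Y_i(z,z')$ for $F_i(z')-F_i(z)$. Let $\widehat P_i$ be $P_i$ with $\widehat A$ in place of $A$.

The on-policy sampler draws $\omega\sim\mathcal P(u)$. Independently, it draws $t$ uniformly from $[0,1]$ and forms $\omega'$ by adding $\mathcal N(0,\varsigma^2I)$ noise to a sample from $\mathcal P(u+t(u'-u))$. It returns $X_i=\widehat P_ih_i(z;\omega)$ or
$$Y_i=\widehat P_i\Big[h_i(z';\omega)-h_i(z;\omega)+\frac{h_i\big(z';\omega'+\theta\widetilde A(u'-u)\big)-h_i(z';\omega')}{\theta}\Big].\tag{3}$$
The quotient accounts for the change of distribution. Because $\theta$ is tiny, the error of $\widetilde A$ enters almost linearly, and only its low-dimensional projections matter.

The replay sampler draws $\omega$ uniformly from the pool and returns
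$$X_i=\widehat P_ih_i(z;\omega+\mu(u))\quad\text{or}\quad Y_i=\widehat P_i\big[h_i(z';\omega+\mu(u'))-h_i(z;\omega+\mu(u))\big].$$

### 2.3 ProBiO for Bilevel Performative Risk

The *median* of $J$ vectors is one of them, chosen to minimize the radius of a ball around it that contains more than half of them. The estimate $U_i$ of $F_i$ is the median of $J$ copies, which use independent draws.

- To *restart* $U_i$ at $z$, set each copy to a mean of $\lceil C_1\nu_i^2/a_i^2\rceil$ draws $X_i(z)$.
- To *advance* $U_i$ from $z$ to $z'$, add to each copy a mean of $\lceil C_1q_i\ell_i^2/a_i^2\rceil$ draws $Y_i(z,z')$, where $q_i=\lceil\nu_i/\ell_i\rceil$.

States lie on the cubic lattice through $(x_0,y_0,0)$ with spacing $s/(5\sqrt d)$. Rounding one block to the lattice, written $[\cdot]$, moves it by at most $s/10$.

**Algorithm 1** Solve$(i,z,U,\tau)$

1. Let $w_0=y$ if $i=2$ and $w_0=v$ if $i=3$. Write $z(w)$ for $z$ with that block replaced by $w$.
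2. For $k=0,\dots,K-1$, let $D_k$ be the median of $J$ independent means of $\lceil C_1\kappa\rceil$ draws $Y_i(z,z([w_k]))$, and set $w_{k+1}=w_k-U-D_k$.
3. Return $[w_K]$.

**Algorithm 2** ProBiO

1. Set $z=(x_0,y_0,0)$.
2. For $j=\lfloor\log_2(\Delta/\tau_2)\rfloor,\dots,0$, restart $U_2$ and set $y\leftarrow$ Solve$(2,z,U_2,2^j\tau_2)$.
3. For $j=\lfloor\log_2(1/\tau_3)\rfloor,\dots,0$, restart $U_1,U_3$ and set $v\leftarrow$ Solve$(3,z,U_3-U_1^y,2^j\tau_3)$.
4. For $r=0,\dots,R-1$:
   - For each $i$, restart $U_i$ at $z$ if $q_i$ divides $r$. Otherwise advance it from the previous state to $z$.
   - Let $G=U_1^x-U_4$. If $\|G\|\le\frac45\sqrt\epsilon$, return $x$.
   - Set $z\leftarrow\big([x-\frac s2G/\|G\|],\ \text{Solve}(2,z,U_2,\tau_2),\ \text{Solve}(3,z,U_3-U_1^y,\tau_3)\big)$.
5. Return $x$.

## 3 MAIN THEORETICAL RESULTS

We use the assumptions of AdaBiO. As in its Remark 1, all Lipschitz constants, derivative and variance bounds, and map norms are at most one constant $L$. Rescaling the data, $f$ and $g$ by factors depending only on $L$ gives the following normalized form.

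**Assumption 1.** Both matrices have operator norm at most 1. Both base laws are centered and $\sigma$-sub-Gaussian with $\sigma\ge1$, that is, $\mathbb Ee^{\langle b,\omega^{(0)}\rangle}\le e^{\sigma^2\|b\|^2/2}$ for all $b$.

**Assumption 2.** Every $g(x,\cdot\,;\zeta)$ is $1/\kappa$-strongly convex.

**Assumption 3.** The full gradient of $f$ and the full Jacobian of $\nabla_yg$ are 1-Lipschitz in all arguments jointly.

**Assumption 4.** Both of these have norm at most 1. The variance of $\nabla_yg(x,y;\zeta)$ under $\mathcal D(x)$ is at most 1.

Let $\Delta\ge1$ bound both $\Phi(x_0)-\inf\Phi$ and $\|y_0-y^*(x_0)\|$. Matrix norms are operator norms. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{sd}X=\|X-\mathbb EX\|_{L^2}$. The letters $c,C$ denote absolute constants, and $\widetilde O$ hides logarithms of $d,m,\kappa,\sigma,\Delta,1/\epsilon,1/p$.

Our first result shows that a map error seen through a matrix with few rows does not grow with the data dimension.

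**Proposition 1 (Projected map error).** *Let $E$ have at most $d$ columns, which are independent, centered and $\gamma$-sub-Gaussian. Let $M$ be a square-integrable random matrix with $k$ rows, independent of $E$. With probability at least $1-\sqrt2\cdot9^{k+d}e^{-t}$ over $E$,*
$$\mathbb E_M\|ME\|^2\le16\gamma^2t\;\mathbb E_M\|M\|^2 .$$

Each state $z$ defines two subproblems and their residuals:
$$\varphi_2(w)=\mathbb E_{\mathcal D(x)}g(x,w;\zeta),\qquad\varphi_3(w)=\tfrac12w^\top H(x,y)w-F_1^y(x,y)^\top w,$$
$$\operatorname{res}_i(w)=\sqrt{2(\varphi_i(w)-\min\varphi_i)/\kappa}.$$
We use three notions, all for lattice states with $\|x-x_0\|\le Rs$.

- The finite set $\mathcal Z$ consists of those with $\|y-y^*(x)\|\le2\kappa\Delta$ and $\|v\|\le4\kappa$.
- A state is *regular* if $\operatorname{res}_2(y)\le4\tau_2$ and $\operatorname{res}_3(v)\le4\tau_3$.
- A pair $(z,z')$ is a *move* if $z$ is regular, $\|x'-x\|\le s$, and $y',v'$ have residuals at most $\tau_2,\tau_3$ in the subproblems of $z$.

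**Lemma 1 (Tracking).**

*(a) Regular states lie in $\mathcal Z$. Every move ends in a regular state and has $\|y'-y\|\le5\kappa s$ and $\|v'-v\|\le100\kappa^3s$.*

*(b) At a regular state, $\|F_1^x-F_4-\nabla\Phi(x)\|\le232\kappa^3s$.*

*(c) In Algorithm 1, let $\tau\ge\tau_i$, $\operatorname{res}_i(w_0)\le4\tau$ and $\|U-\nabla\varphi_i(w_0)\|\le\tau/4$. Suppose each $D_j$ with $j<k$ is within $\tau/10$ of $\nabla\varphi_i([w_j])-\nabla\varphi_i(w_0)$. Then $\operatorname{res}_i(w_k)\le\max\{\operatorname{res}_i(w_0),\tau/2\}$. If $k=K$, the output has residual at most $\tau$.*

In the next lemma, the moments of a draw are conditional on the past, including the sampler's estimates and pool.

**Lemma 2 (Estimation error).** *There is an absolute constant $C_0$ such that, for either sampler, the following hold at all times with probability at least $1-p/2$.*

*(a) If $z\in\mathcal Z$ and $\operatorname{res}_3(v)\le2$, then $\operatorname{sd}X_i(z)\le C_0\nu_i$. Every move has $\operatorname{sd}Y_i(z,z')\le C_0\ell_i$.*

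*(b) If $z^0\in\mathcal Z$ and $z^0,\dots,z^k$ is a chain of moves with $0\le k<q_i$, then*
$$\Big\|\mathbb EX_i(z^0)+\sum_{j=1}^k\mathbb EY_i(z^{j-1},z^j)-F_i(z^k)\Big\|\le a_i/2 .$$

*(c) Let $i\in\{2,3\}$ and $\tau\ge\tau_i$. Let $z,z'\in\mathcal Z$ differ only in the variable of $\varphi_i$, with both residuals at most $5\tau$. Then $\operatorname{sd}Y_i(z,z')\le C_0\sqrt\kappa\,\tau$, and $\mathbb EY_i(z,z')$ is within $\tau/20$ of $F_i(z')-F_i(z)$.*

Call a sample *on-policy* if it comes from $\mathcal D(x)$ with $\Phi(x)\le\Phi(x_0)$, or from $\mathcal C(y)$ with $\|y-y^*(x)\|\le\sqrt\epsilon$ for such an $x$.

**Theorem 1 (Convergence complexity).** *Under Assumptions 1–4, Algorithm 2 with either sampler satisfies the following with probability at least $1-p$.*

- ***Convergence:*** *It returns $\bar x$ with $\|\nabla\Phi(\bar x)\|^2\le\epsilon$ within $R=O(\Delta\kappa^3/\epsilon)$ outer iterations.*
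- ***Computation complexity:***
$$\mathrm{Gc}(f)=\widetilde O\Big(\frac{\Delta\kappa^3}{\epsilon^{3/2}}\Big),\quad\mathrm{Gc}(g)=\widetilde O\Big(\frac{\Delta\lambda\kappa^6}{\epsilon^{3/2}}\Big),\quad\mathrm{JV}=\widetilde O\Big(\frac{\Delta\kappa^4}{\epsilon^{3/2}}\Big),\quad\mathrm{HV}=\widetilde O\Big(\frac{\Delta\kappa^5}{\epsilon^{3/2}}\Big).$$
- ***Samples, on-policy sampler:*** *The number of exploratory samples is*
$$\widetilde O\Big(d+\frac{\sigma^2d}{\rho^2}\Big(\frac{\kappa^6d}{\lambda^2\epsilon}+\kappa\sqrt{\frac{dm}\epsilon}\Big)\Big).$$
*All other samples are on-policy, and there are no more of them than evaluations.*
- ***Samples, replay sampler:*** *The pools contain $\widetilde O(\sigma^2\kappa^6dm/\epsilon)$ samples. Measurements use $\widetilde O(\sigma^2\kappa^6(d+m)\min\{d,1+D^2\}/\epsilon)$ samples, where $D$ is the largest $\|u-u_0\|$ requested. The total is $\widetilde O(\sigma^2\kappa^6d(d+m)/\epsilon)$.*

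**Remark 1.** AdaBiO explores with standard Gaussian perturbations, whose length corresponds to $\rho=\sqrt d$. With this radius and $\lambda=\kappa^2$, the exploration bound becomes
$$\widetilde O\big(\sigma^2\kappa^2d/\epsilon+\sigma^2\kappa\sqrt{dm/\epsilon}\big).\tag{4}$$
Table 1 uses these values for the on-policy sampler and $\lambda=\sqrt\kappa$ for replay. Since $\|\nabla\Phi\|\le3\kappa$ everywhere, the choice $p=\epsilon/(9\kappa^2)$ also gives $\mathbb E\|\nabla\Phi(\bar x)\|^2\le2\epsilon$.

**Remark 2.** The first term of (4) dominates whenever $m\le\kappa^2d/\epsilon$. For every $m$, the second term can be removed by restarting $U_1$ and $U_4$ at each iteration. Then Gc$(f)$ and JV become $\widetilde O(\Delta\kappa^5\epsilon^{-2})$, as in AdaBiO, and exploration does not depend on $m$ at all.

For the lower bounds, an algorithm may know $f$ and $g$, compute without limit, and choose its deployments and stopping time adaptively. It *solves* a family of instances if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$ on every member.

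**Theorem 2 (Lower bounds).** *Let $\kappa\ge6$ and $\epsilon\le c$. The following families exist and satisfy Assumptions 1–4 with $\Delta=1$ and $\sigma\le\pi$. For every algorithm solving a family, the stated bound holds on some member.*

*(a) For every even $d$ and for either map, there is a family with known base laws and $u_0=0$ on which the deployments $u_t$ of that map, one per sample, satisfy $\mathbb E\sum_t\|u_t\|^2\ge\kappa^2d^2/(1024\epsilon)$. In particular, suppose the algorithm takes in expectation $n$ samples within distance $\rho$ of $u_0$, a further $n'$ on-policy samples, and no others. Then*
$$n\rho^2+81\kappa^2\epsilon\,n'\ge\frac{\kappa^2d^2}{1024\,\epsilon}.$$

*(b) There is a family with $d=3$, $m=2$ and known matrices on which the expected number of samples is at least $c\kappa^6/\epsilon$.*

*(c) There is a family with $d=3$, $m=2$ and known base laws on which $\mathbb E\sum_tx_t^2\ge c\kappa^6/\epsilon$.*

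By (a), a method with $o(d^2\epsilon^{-2})$ on-policy samples needs $\Omega(\kappa^2d^2/(\rho^2\epsilon))$ probes of radius $\rho$. This class includes the on-policy version of ProBiO as $\epsilon\to0$, so the leading term of (4) is optimal up to logarithms at a fixed noise level. By (b), the minimax total sample complexity in fixed dimensions is $\widetilde\Theta(\kappa^6/\epsilon)$.

By (c), a method that sees the map only through deployments of bounded mean square needs $\Omega(\kappa^6/\epsilon)$ of them, even if base samples are free. The figure $\kappa^3/\epsilon$ in Remark 1 of Anonymous (2026) therefore leaves out the dependence of its constant $c_d$ on $\kappa$.

## 4 CONCLUSION

A stationary point of a bilevel performative risk can be found with far less exploration than is needed to estimate the distribution maps. The exploration bound and the total sample bound are attained by different samplers. We have not shown that the term $\sqrt{dm/\epsilon}$ or the factor $d(d+m)$ is necessary, and we prove no lower bound on computation. The analysis assumes exact arithmetic in (3).

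## A RELATED WORK

**Stochastic bilevel optimization.** For fixed distributions, variance reduction gives the rate $\epsilon^{-3/2}$ (Khanduri et al., 2021). Ying et al. (2026) obtain $O(\kappa^7\epsilon^{-3/2})$ from a warm start, under mean-squared smoothness and without requiring convex sample losses. They also measure both subproblems by function gaps. The exponent $3/2$ is optimal in the single-level oracle models of Arjevani et al. (2023) and Chen et al. (2026).

Our optimization loop combines known devices. These are the auxiliary variable of Dagréou et al. (2022), the recursive estimator and normalized step of Fang et al. (2018), the anchored inner loop of Johnson & Zhang (2013), and the median of Nemirovski and Yudin as used by Hsu & Sabato (2016).

**Performative prediction.** Miller et al. (2021) combine a regression estimate with stored base samples for convex location families. Jagadeesan et al. (2022) use least-squares confidence regions for regret minimization. The replay sampler builds on both and on uniform convergence of gradients (see Foster et al., 2018). Cyffers et al. (2024) study pathwise performative gradients. For nonconvex problems, Gao & Liu (2025) obtain rates slightly worse than $\epsilon^{-2}$ in a minimax setting with learned maps. Liu et al. (2026) obtain $O(d^2\epsilon^{-3})$ for smooth single-level risks without a model of the map.

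**Estimation tools.** Shen et al. (2019) and Arjevani et al. (2020) estimate a gradient difference by derivatives along the segment between two iterates. Sample splitting for quadratic functionals is classical (Bickel & Ritov, 1988). Theorem 2(a) uses Assouad's method for adaptive queries, as in Shamir (2013). To our knowledge, the estimator (3), its analysis with matrices that are inaccurate in norm, and the resulting sample bounds are new.

## B PROOF OF PROPOSITION 1

First fix $M$ with $\|M\|=1$. For unit vectors $a,b$, the variable $a^\top MEb=\sum_jb_j\langle M^\top a,E_j\rangle$ is $\gamma$-sub-Gaussian. Hence $\mathbb E\exp\big((a^\top MEb)^2/(4\gamma^2)\big)\le\sqrt2$.

The norm $\|ME\|$ is at most twice the maximum of these variables over two $1/4$-nets, of sizes at most $9^k$ and $9^d$. Therefore
$$\mathbb E_E\exp\big(\|ME\|^2/(16\gamma^2)\big)\le\sqrt2\cdot9^{k+d}.$$

For random $M$, not almost surely zero, let $\mathbb E'$ denote expectation under its law reweighted by $\|M\|^2/\mathbb E\|M\|^2$. Jensen's inequality gives
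$$\exp\Big(\frac{\mathbb E_M\|ME\|^2}{16\gamma^2\,\mathbb E_M\|M\|^2}\Big)\le\mathbb E'\exp\Big(\frac{\|ME\|^2}{16\gamma^2\|M\|^2}\Big).$$
Take the expectation over $E$ and apply Markov's inequality. ∎

## C SMOOTHNESS AND RESIDUAL BOUNDS

The map from $(x,y)$ to $(x,y,\omega^{(0)}+Au)$ is $\sqrt2$-Lipschitz, and $\|P_i\|\le\sqrt2$. So $F_1,F_2,H,B$ are 2-Lipschitz in $(x,y)$, and $\|F_1\|,\|B\|\le\sqrt2$. Also $\kappa^{-1}I\preceq H\preceq I$.

It follows that $v^\circ=H^{-1}F_1^y$ has norm at most $\sqrt2\kappa$ and Lipschitz constant at most $\kappa(2+4\kappa)\le6\kappa^2$. Hence $\Psi=F_1^x-Bv^\circ$ has Lipschitz constant at most $2+4\kappa+12\kappa^2\le18\kappa^2$. Strong convexity makes $y^*$ $2\kappa$-Lipschitz. By (2), $\nabla\Phi$ is $54\kappa^3$-Lipschitz and has norm at most $3\kappa$.

Each subproblem is an average $\varphi=\mathbb E\varphi(\cdot\,;\zeta)$ of $1/\kappa$-strongly convex, 1-smooth functions.

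**Lemma 3.** *Let $\varphi$ be such an average, with minimizer $w^*$.*

*(i) We have $\|w-w^*\|\le\kappa\operatorname{res}(w)$ and $\operatorname{res}(w)\le\|\nabla\varphi(w)\|$, and $\operatorname{res}$ is 1-Lipschitz.*

*(ii) $\|\nabla\varphi(w;\zeta)-\nabla\varphi(w';\zeta)\|_{L^2}\le\sqrt\kappa\,(\operatorname{res}(w)+\operatorname{res}(w'))$.*

*(iii) $\operatorname{res}(w-b)^2\le(1-1/\kappa)\operatorname{res}(w)^2+\|b-\nabla\varphi(w)\|^2/\kappa$ for every $b$.*

*(iv) Let $\tilde\varphi$ be another such average, with minimizer $\tilde w$. If $\|\nabla\tilde\varphi-\nabla\varphi\|\le e$ on the segment from $w$ to $\tilde w$, then $\widetilde{\operatorname{res}}(w)\le\operatorname{res}(w)+e$.*

*Proof.* Let $\operatorname{gap}=\varphi(w)-\varphi(w^*)=\kappa\operatorname{res}(w)^2/2$.

(i) The three claims follow, in order, from $\|w-w^*\|^2\le2\kappa\operatorname{gap}$, from $2\operatorname{gap}\le\kappa\|\nabla\varphi(w)\|^2$, and from $\|\nabla\varphi(w)\|^2\le2\operatorname{gap}$.

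(ii) Convexity and smoothness give
$$\|\nabla\varphi(w;\zeta)-\nabla\varphi(w^*;\zeta)\|^2\le2\big(\varphi(w;\zeta)-\varphi(w^*;\zeta)-\langle\nabla\varphi(w^*;\zeta),w-w^*\rangle\big).$$
The right side has mean $2\operatorname{gap}$. Apply this at $w$ and $w'$ and use the triangle inequality.

(iii) Smoothness gives $\varphi(w-b)\le\varphi(w)-\frac12\|\nabla\varphi(w)\|^2+\frac12\|b-\nabla\varphi(w)\|^2$. Now use $\|\nabla\varphi(w)\|^2\ge2\operatorname{gap}/\kappa$.

(iv) With $t=\|\tilde w-w^*\|$,
$$\tilde\varphi(w)-\tilde\varphi(\tilde w)\le\varphi(w)-\varphi(\tilde w)+e\|w-\tilde w\|\le\operatorname{gap}-\frac{t^2}{2\kappa}+e\kappa\operatorname{res}(w)+et\le\frac\kappa2(\operatorname{res}(w)+e)^2.\qquad∎$$

## D PROOF OF LEMMA 1

(a) Membership in $\mathcal Z$ and the two distance bounds follow from Lemma 3(i). A move therefore changes $(x,y)$ by at most $6\kappa s$.

The gradient of $\varphi_2$ changes by at most $2s\le3\tau_2$. The ball of radius $4\kappa$ contains $v'$ and the new minimizer of $\varphi_3$. On this ball the gradient of $\varphi_3$ changes by at most $(8\kappa+2)6\kappa s\le3\tau_3$. By Lemma 3(iv), $z'$ is regular.

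(b) The error is at most $2\|v-v^\circ\|+18\kappa^2\|y-y^*(x)\|\le8\kappa\tau_3+72\kappa^3\tau_2=232\kappa^3s$.

(c) The direction $U+D_j$ differs from $\nabla\varphi_i(w_j)$ by at most $\tau/4+\tau/10+s/10\le\tau/2$. With $\alpha=(1-1/\kappa)^k$, Lemma 3(iii) gives
$$\operatorname{res}_i(w_k)^2\le\alpha\operatorname{res}_i(w_0)^2+(1-\alpha)\tau^2/4.$$
For $k=K$ this is at most $(16e^{-5}+1/4)\tau^2\le(0.6\tau)^2$. Rounding adds at most $\tau/10$ to the residual. ∎

## E PROOF OF LEMMA 2

The set $\mathcal Z$ lies within distance $30\kappa\Delta/\sqrt\epsilon$ of $(x_0,y_0,0)$. Hence $|\mathcal Z|\le N:=(10^6\kappa^4\Delta\sqrt d/\epsilon)^{2d}$. Put
$$\mathcal L=\log(40\cdot81^dN^2/p)=\widetilde O(d).$$

We first record bounds for a true sample $\omega\sim\mathcal P(u)$. For $z\in\mathcal Z$, the function $h_i(z;\cdot)$ is $4\Lambda_i$-Lipschitz, and $\|h_1\|\le1$ and $\|h_4\|\le4\kappa$. We have $\operatorname{res}_3(0)\le\|F_1^y\|\le\sqrt2$. So if $\operatorname{res}_3(v)\le2$, Lemma 3(ii) gives $\|h_3\|_{L^2}\le4\sqrt\kappa$. Together with Assumption 4, such states satisfy
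$$\operatorname{sd}h_i(z;\omega)\le4\nu_i.\tag{5}$$

Every move satisfies
$$\|h_i(z';\omega)-h_i(z;\omega)\|_{L^2}\le124\ell_i,\qquad\Lambda_i\|u'-u\|\le5\ell_i.\tag{6}$$
Indeed, by Lemma 1(a), the first quantity is at most
$$6\kappa s,\qquad s+5\sqrt\kappa\,\tau_2,\qquad24\kappa^2s+5\sqrt\kappa\,\tau_3,\qquad24\kappa^2s+100\kappa^3s$$
for $i=1,2,3,4$. For $i=2,3$ we change the variable of $\varphi_i$ first and use Lemma 3(ii), and then change the remaining variables.

### E.1 On-Policy Sampler

**Parameters.** The errors $\widehat E=\widehat A-A$ and $\widetilde E=\widetilde A-A$ are independent. They satisfy the hypothesis of Proposition 1 with $\gamma^2=\sigma^2/(2k_0\rho^2)$. Let $\eta=4\gamma\sqrt{\mathcal L}$ and $\eta'=4\gamma\sqrt{\mathcal L+3m}$, and choose
$$k_0=\Big\lceil\frac{C\sigma^2}{\rho^2}\Big(\frac{\mathcal L}{\lambda^2s^2}+\frac{\sqrt{\mathcal Lm}}{\kappa^2s}\Big)\Big\rceil.\tag{7}$$
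Note that $(\lambda s)^2\le\kappa^2s\le1$. So for any prescribed $c\in(0,1]$, a large enough $C$ gives
$$\eta\le c\lambda s\le c\kappa^2s,\qquad\eta\eta'\le c\kappa^2s.\tag{8}$$
Finally set $\Gamma=20\kappa^2R\sqrt m(2+\eta')^2/c$, $\varsigma=s/\Gamma$ and $\theta=\Gamma^{-4}$.

**The good event.** Fix $i$ and a move, drop the index $i$, and put $w=u'-u$. Let $M=\partial_\omega h(z';\omega')$. It exists almost surely by Rademacher's theorem, because $\omega'$ has a density, and $\|M\|\le4\Lambda$. Its law does not involve the estimates. Define
$$Y^*=h(z';\omega)-h(z;\omega)+MAw,\qquad Y^\circ=Y^*+M\widetilde Ew.$$
Then
$$\widehat PY^\circ=PY^*+PM\widetilde Ew+(\widehat P-P)Y^\circ.\tag{9}$$

We claim that, with probability at least $1-p/2$, all four error matrices have norm at most $\eta'$ and the following hold for all fields, moves and states in $\mathcal Z$:
$$\|PM\widetilde E\|_{L^2}\le\eta\|PM\|_{L^2},\qquad\|(\widehat P-P)Y^\circ\|_{L^2}\le\eta\|Y^\circ\|_{L^2},\qquad\|(\widehat P-P)h\|_{L^2}\le\eta\|h\|_{L^2}.\tag{10}$$

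Each bound is an instance of Proposition 1.

- For the operator norms, use the identity matrix and $t=\mathcal L+3m$.
- For the first inequality, use $PM$, which has at most $d$ rows, and $t=\mathcal L$.
- The other two inequalities are trivial for $i=2,3$. For $i=1,4$, the map $\widehat P-P$ applies $\widehat E^\top$ to the data block of its argument. Condition on $\widetilde E$ and use the transpose of that block as a one-row matrix, with $t=\mathcal L$.

There are at most $12N^2$ events, and each fails with probability at most $\sqrt2p/(40N^2)$. This proves the claim. The event covers every possible move, so the trajectory may depend on the estimates. We work on this event from now on.

**The terms of (9).** For a Lipschitz map and a fixed direction, the increment along a segment equals the integral of the Jacobian applied to that direction, for almost every starting point. This follows from the theorems of Rademacher and Fubini.

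Integrating over the uniform variable $t$ therefore shows that $\mathbb E[MAw]$ is the difference between the means of the Gaussian-smoothed $h(z';\cdot)$ under $\mathcal P(u')$ and $\mathcal P(u)$. Smoothing changes each mean by at most $4\kappa\varsigma\sqrt m$. Thus
$$\|\mathbb E[PY^*]-(F(z')-F(z))\|\le12\kappa\varsigma\sqrt m\le cs/R.$$

By (6), $\|Y^*\|_{L^2}\le C\ell$ and $\|Y^\circ\|_{L^2}\le C(1+\eta')\ell$. Then (10) gives
$$\|PM\widetilde Ew\|_{L^2}\le6\eta\Lambda\|w\|,\qquad\|(\widehat P-P)Y^\circ\|_{L^2}\le C\eta(1+\eta')\ell\cdot\mathbf 1_{i\in\{1,4\}}.\tag{11}$$
With (6) and (8), this implies $\|\widehat PY^\circ\|_{L^2}\le C\ell$.

**The finite difference.** Let $T(\omega')=\widehat P\,\partial_\omega h(z';\omega')\widetilde Aw$, set to zero where the Jacobian does not exist. Both $\|T\|$ and $\|\widetilde Aw\|$ are at most $\Gamma s$.

Almost surely, $Y$ is obtained from $\widehat PY^\circ$ by replacing $T(\omega')$ with $\int_0^1T(\omega'+t'\theta\widetilde Aw)\,dt'$. Because of the Gaussian noise, each shift changes the law of $\omega'$ by at most $\theta\|\widetilde Aw\|/\varsigma\le\Gamma^{-2}$ in total variation. Jensen's inequality and the independence of $\omega$ and $\omega'$ now give
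$$\|\mathbb EY-\mathbb E\widehat PY^\circ\|\le2s/\Gamma\le cs/R,\qquad(\operatorname{sd}Y)^2\le(\operatorname{sd}\widehat PY^\circ)^2+4s^2.$$

**Parts (a)–(c).** Since $s\le\ell$, the last display proves (a) for difference draws. For level draws, (a) follows from (5) and (10). Their bias is at most $4\eta\nu_i$ for $i=1,4$ and is zero otherwise.

For (b), a chain contains at most $\nu_i/\ell_i\le R$ moves. We add up three kinds of bias.

- Smoothing and finite differences contribute at most $2cs\le8ca_i$.
- The quantity $\eta\Lambda_i\|w\|\nu_i/\ell_i$ is at most $5\eta,\ \eta/\lambda,\ \eta/\kappa,\ \eta/\kappa$ for $i=1,2,3,4$. By (8), the first term of (11) contributes at most $30ca_i$.
- For $i=1,4$, the second term of (11) and the level draw contribute at most $C\eta(1+\eta')\nu_i\le2Cc\kappa^2s\,\nu_i=2Cca_i$.

The constant $C$ here does not depend on $c$. A small absolute $c$ therefore proves (b).

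In (c) we have $u'=u$ and $\widehat P_i=I$. The draw is unbiased, and Lemma 3(ii) bounds its standard deviation by $10\sqrt\kappa\,\tau$.

### E.2 Replay Sampler

**Regression.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $w_j$ be predictable vectors, let $\varepsilon_j$ be conditionally centered $\gamma$-sub-Gaussian scalars, and let $V=I+\sum_jw_jw_j^\top$. The theorem states that, with probability at least $1-p'$, at all times
$$\Big\|V^{-1/2}\sum_j\varepsilon_jw_j\Big\|^2\le2\gamma^2\log\big(\det(V)^{1/2}/p'\big).$$

Our measurement noise is $\sqrt2\sigma$-sub-Gaussian. Apply the theorem along a $1/2$-net of the unit sphere of the data space, of size at most $5^m$. With probability at least $1-p/8$, the matrix $S=W-A(V-I)$ satisfies $\|SV^{-1/2}\|\le\beta(V)-1$ at all times. Since $WV^{-1}-A=(S-A)V^{-1}$, condition (1) gives
$$\|\mu(u)-A(u-u_0)\|\le\delta\ \text{ for every stored shift},\qquad\|\widehat A-A\|\le\delta.\tag{12}$$

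**The pool.** Consider the functions $\omega\mapsto h_i(z;\omega+A(u-u_0))$ for $z\in\mathcal Z$, together with their pairwise differences for equal $i$. There are at most $8N^2$ of them. Let $b=C\sigma\sqrt{m+\log(n_0/p)}$, and choose $n_0=\widetilde O(\sigma^2dm/\delta^2)$ with $n_0\ge Cb^2\mathcal L/\delta^2$.

We claim that, with probability at least $1-p/8$, each such function $\psi$, with Lipschitz constant $\Lambda$, satisfies
$$\|\mathbb E_{\rm pool}\psi-\mathbb E\psi\|\le\Lambda\delta,\qquad\operatorname{sd}_{\rm pool}\psi\le2\operatorname{sd}\psi+\Lambda\delta.\tag{13}$$

By the sub-Gaussian norm bound, $\pi_0:=\Pr(\|\omega^{(0)}\|>b)\le p/(16n_0)$. Condition on all pool noises having norm at most $b$, which fails with probability at most $p/16$. They are then independent with the truncated law $Q$. Since $\operatorname{sd}\psi\le\Lambda\sigma\sqrt m$, the Cauchy–Schwarz inequality gives
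$$\|\mathbb E_Q\psi-\mathbb E\psi\|\le2\sqrt{\pi_0}\operatorname{sd}\psi\le\Lambda\sigma\sqrt{m/n_0}.$$
Also $(\operatorname{sd}_Q\psi)^2\le2(\operatorname{sd}\psi)^2$.

Under $Q$ we have $\|\psi-\mathbb E_Q\psi\|\le2\Lambda b$. McDiarmid's inequality and the multiplicative Chernoff bound give, except with probability $2e^{-\mathcal L}$,
$$\|\mathbb E_{\rm pool}\psi-\mathbb E_Q\psi\|\le C\Lambda b\sqrt{\mathcal L/n_0},\qquad\mathbb E_{\rm pool}\|\psi-\mathbb E_Q\psi\|^2\le2(\operatorname{sd}_Q\psi)^2+C\Lambda^2b^2\mathcal L/n_0.$$
A union bound proves (13). Hence (12) and (13) hold for both maps with probability at least $1-p/2$.

**Parts (a)–(c).** By (12), $\|\widehat P_i\|\le2$, and replacing a stored shift by the true one changes $h_i$ by at most $4\Lambda_i\delta$. With true shifts and $\omega\sim\mathcal P(u_0)$, the required standard deviations are bounded by (5), (6) and Lemma 3(ii).

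By (13), passing to the actual draws costs a constant factor and an additive $C\Lambda_i\delta$. This is within the claimed bounds, because $\Lambda_is\le\ell_i\le\nu_i$ for all $i$ and $\Lambda_is\le\tau_i$ for $i=2,3$.

The means in (b) telescope exactly to $\widehat P_i\mathbb E_{\rm pool}h_i(z^k;\omega+\mu(u^k))$. This is within $20\Lambda_i\delta\le a_i/2$ of $F_i(z^k)$. In (c) the bias is at most $16\Lambda_i\delta\le\tau/20$. ∎

## F PROOF OF THEOREM 1

The copies of an estimator share one trajectory, so they are not independent. The following lemma handles this using second moments only.

**Lemma 4.** *Let $Z^1,\dots,Z^J$ be vector martingales started at zero. Suppose their $k$-th increments are conditionally independent, with conditional second moments at most a constant $V_k$, where $\sum_kV_k\le V$. At any fixed time, with probability at least $1-2^{-J}$, the median of $\mu+Z^1,\dots,\mu+Z^J$ is within $12\sqrt V$ of $\mu$ for every $\mu$.*

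*Proof.* For each index set $I$, the product $\prod_{j\in I}\big(\|Z^j_k\|^2+V-\sum_{l\le k}V_l\big)$ is a nonnegative supermartingale. So all $j\in I$ have $\|Z^j\|>4\sqrt V$ with probability at most $16^{-|I|}$.

By a union bound, more than half of the points lie within $4\sqrt V$ of $\mu$, except with probability $2^J16^{-J/2}=2^{-J}$. Each of these good points has a majority within distance $8\sqrt V$. Hence so does the median, and that majority contains a good point. ∎

**Concentration.** Take $C_1=(240C_0)^2$ and $J=\lceil\log_2(2n_{\rm med}/p)\rceil$, where $n_{\rm med}=O(KR)$ bounds the number of medians computed.

For the analysis, set all centered noise to zero from the first batch whose draws violate the variance bound intended for them in Lemma 2(a) or (c). This is decided before the batch is drawn. Lemma 4 then applies with $V=2C_0^2a_i^2/C_1$ to each $U_i$, starting from its latest restart. It applies with $V=C_0^2\tau^2/C_1$ to each $D_k$.

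Thus, with probability at least $1-p/2$, until the first violation every $U_i$ is within $a_i/2$ of its accumulated conditional means, and every $D_k$ is within $\tau/20$ of its conditional mean. Intersect this event with that of Lemma 2. As long as all requests have met the hypotheses of Lemma 2, no violation occurs and
$$\|U_i-F_i\|\le a_i,\qquad\text{each }D_k\text{ has error at most }\tau/10.\tag{14}$$

**Induction over the requests.** We have $a_2=\tau_2/4$ and $a_1+a_3\le\tau_3/4$. So (14) supplies the accuracies required by Lemma 1(c). That lemma in turn keeps the residual of each $[w_k]$ below $5\tau$, as the next request requires.

In Step 2 the initial residual is at most $\Delta$, and the first level $\tau$ lies in $(\Delta/2,\Delta]$. In Step 3 the initial residual is at most $\sqrt2$, and the first level lies in $(1/2,1]$. Each call ends with residual at most $\tau$, which suffices for the next level $\tau/2$. All states requested in these steps have $\operatorname{res}_2\le2\Delta$ and $\operatorname{res}_3\le2$, so they lie in $\mathcal Z$.

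Step 4 therefore starts at a regular state. By Lemma 1(c), each update is a move whose intermediate states lie in $\mathcal Z$. By Lemma 1(a), it ends in a regular state. Hence (14) holds throughout.

**Convergence.** Lemma 1(b) and (14) give $\|G-\nabla\Phi(x)\|\le234\kappa^3s\le\sqrt\epsilon/5$. If the stopping test succeeds, then $\|\nabla\Phi(x)\|\le\sqrt\epsilon$.

Otherwise $\|x'-x\|\le0.6s$ and $\langle G,x'-x\rangle\le-0.4s\|G\|\le-0.32s\sqrt\epsilon$. So for $t\in[0,1]$,
$$\Phi(x+t(x'-x))\le\Phi(x)-0.2\,ts\sqrt\epsilon+27\kappa^3t^2s^2\le\Phi(x)-ts\sqrt\epsilon/6.\tag{15}$$
Since $Rs\sqrt\epsilon/6>\Delta$, the test succeeds within $R$ iterations.

**Computation.** Each draw uses at most four evaluations, and $\nu_i/\ell_i\le q_i\le2\nu_i/\ell_i$. Including initialization, $U_i$ therefore costs
$$\widetilde O\big(R\nu_i\ell_i/a_i^2+R+\nu_i^2/a_i^2\big).$$
For $i=1,2,3,4$, the ratio $\nu_i\ell_i/a_i^2$ has order $\epsilon^{-1/2}$ times $1,\ \lambda\kappa^3,\ \kappa^2,\ \kappa$. The ratio $\nu_i^2/a_i^2$ has order $\epsilon^{-1}$ times $\kappa^2,\ \kappa^6,\ \kappa^3,\ \kappa^2$. The calls to Solve add $\widetilde O(R\kappa^2)$ evaluations of $h_2$ and $h_3$. Substituting $R=O(\Delta\kappa^3/\epsilon)$ gives the four bounds.

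**Samples, on-policy sampler.** The exploration count is $4k_0d$, with $k_0$ from (7). Every other LL sample is on-policy by (15). Every other UL sample is taken after Step 2, at the current $y$ or on the segment of a move. That point is within $4\kappa s\le\sqrt\epsilon$ of $y^*(x)$ for an iterate $x$.

For Remark 2, set $q_1=q_4=1$. No difference draws of $h_1$ or $h_4$ occur, so the second condition in (8) and the second term in (7) are not needed. These two fields then cost $\widetilde O(R\kappa^2/\epsilon)$ evaluations.

**Samples, replay sampler.** The pool size is given in Appendix E.2. Suppose $n\ge1$ rounds have been performed for one map. Put $L_n=d\log(1+n(D^2+d))$. Throughout these rounds,
$$\log\det V\le L_n,\qquad\beta(V)^2\le\beta_n^2:=C\sigma^2\big(m+L_n+\log(1/p)\big).$$

After $j$ rounds we have $V\succeq(j-d)I$. A round occurs only when (1) fails, so $n\le d+1+\beta_n^2(1+D^2)/\delta^2$.

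Likewise, at most $d+1+\beta_n^2/\delta^2$ rounds are caused by the term $\|V^{-1}\|$. Every other round multiplies $\det V$ by at least $1+\delta^2/\beta_n^2$, so there are at most $2\beta_n^2L_n/\delta^2$ of them. Combining the two bounds,
$$n\le d+1+3\beta_n^2\min\{1+D^2,L_n\}/\delta^2.$$
The right side is polylogarithmic in $n$, and $D\le30\kappa\Delta/\sqrt\epsilon$. Hence $n=\widetilde O\big(\sigma^2(d+m)\min\{1+D^2,d\}/\delta^2\big)$. Each round uses four samples. ∎

## G PROOF OF THEOREM 2

We use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$. We also use the chain rule, by which the divergence between two transcript laws is the expected sum of the divergences of the samples taken.

**Part (a).** Let $d_x=d_y=k=d/2$, let both base laws be $\mathcal N(0,1)$, and let $\psi(x)=\sqrt{1+\|x\|^2}$. The unknown parameter is $\vartheta\in\{\pm b\}^k$, where $b^2=128\epsilon/(\kappa^2k)$. The two families are
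$$f=\tfrac12(\psi(x)-y_1),\qquad g=\tfrac1{2\kappa}\|y\|^2-\tfrac12y_1\zeta,\qquad A^{(d)}=\vartheta^\top,\quad A^{(c)}=0,$$
$$f=\tfrac12(\psi(x)-\xi),\qquad g=\tfrac1{2\kappa}\|y\|^2-\tfrac12x^\top y,\qquad A^{(d)}=0,\quad A^{(c)}=\vartheta^\top.$$
Both have $\Phi(x)=\frac12\psi(x)-\frac\kappa4\vartheta^\top x$. For $\epsilon\le1/128$ we have $\frac\kappa2\|\vartheta\|=\sqrt{32\epsilon}\le\frac12$, so $\Phi\ge0$. The assumptions hold with $x_0=y_0=0$ and $\Delta=1$.

The estimator $\hat\vartheta=\frac2\kappa\nabla\psi(\bar x)$ satisfies $\nabla\Phi(\bar x)=\frac\kappa4(\hat\vartheta-\vartheta)$. Hence $\mathbb E\|\hat\vartheta-\vartheta\|^2\le16\epsilon/\kappa^2=kb^2/8$. Each wrong sign costs at least $b^2$, so the average probability of a wrong sign is at most $1/8$.

Let $\vartheta^j$ be $\vartheta$ with coordinate $j$ flipped. Averaged over $\vartheta$ and $j$, the total variation distance between the transcript laws under $\vartheta$ and $\vartheta^j$ is then at least $3/4$. Their average divergence is therefore at least $9/8$. Each divergence equals $2b^2\,\mathbb E_\vartheta\sum_tu_{t,j}^2$. So some $\vartheta$ has
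$$\mathbb E_\vartheta\sum_t\|u_t\|^2\ge\frac{9k}{16b^2}\ge\frac{\kappa^2d^2}{1024\,\epsilon}.$$

Finally, $\Phi(x)\le\Phi(0)$ implies $\psi(x)-1\le\sqrt{32\epsilon}\,\|x\|$, and hence $\|x\|\le16\sqrt\epsilon$. Since $\|y^*(x)\|\le\kappa\|x\|/2$, every on-policy deployment has norm at most $9\kappa\sqrt\epsilon$. This gives the second inequality.

**Parts (b) and (c).** For $q\in\mathbb R^2$, let
$$Q^*(q)=\tfrac14\|q\|^2+c_0\,q_2\sqrt{1+\|q\|^2}.$$
The function $q_2\sqrt{1+\|q\|^2}$ has bounded second and third derivatives. So a small absolute $c_0\in(0,1]$ gives $\frac14I\preceq\nabla^2Q^*\preceq\frac34I$ and $\|\nabla^3Q^*\|\le1/128$.

The convex conjugate $Q$ has $\nabla Q=(\nabla Q^*)^{-1}$. Therefore $I\preceq\nabla^2Q\preceq4I$ and $\|\nabla^3Q\|\le4^3/128=\frac12$. With $x,\zeta\in\mathbb R$, $y\in\mathbb R^2$, $x_0=1$ and $y_0=0$, set
$$f=y_2,\qquad g=\kappa^{-3}Q(\kappa y)-\tfrac12y_1\big(x-1+\phi(\zeta)\big).$$
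The UL data are standard normal with $A^{(c)}=0$ and play no role. The unknown parameter is $\vartheta=\pm b$, where $b=100\sqrt\epsilon/(c_0\kappa^3)$. We assume $\epsilon\le(c_0/200)^2$, so that $b\le1/2$.

- For (b), let $\phi=\cos$ and $A^{(d)}=0$. Let $\zeta^{(0)}$ equal $0$ with probability $(1+\vartheta)/2$ and each of $\pm\pi$ with probability $(1-\vartheta)/4$.
- For (c), let $\phi(\zeta)=\zeta$, $A^{(d)}=\vartheta$ and $\zeta^{(0)}\sim\mathcal N(0,1)$.

Assumptions 1–4 hold for $\kappa\ge6$ by the bounds on $Q$. Put $w=\frac{\kappa^2}2(x-1+\mathbb E\phi(\zeta))$. The LL optimality condition gives $\kappa y^*(x)=\nabla Q^*(w,0)$, so
$$\Phi(x)=\frac{c_0}\kappa\sqrt{1+w^2}.$$
At $x_0$ we have $|w|=\kappa^2b/2\le1$, so $\Delta=1$ is valid.

In both families $w=\frac{\kappa^2\iota}2(x-x_\vartheta)$ with $\iota\in[\frac12,\frac32]$. Here $x_\vartheta=1-\vartheta$ in (b) and $x_\vartheta=1/(1+\vartheta)$ in (c). Hence
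$$|\Phi'(x)|\ge\frac{c_0\kappa}4\cdot\frac{|w|}{\sqrt{1+w^2}}.$$

By Markov's inequality, $|\Phi'(\bar x)|\le2\sqrt\epsilon$ with probability at least $3/4$. On this event $|w|\le16\sqrt\epsilon/(c_0\kappa)$, and so
$$|\bar x-x_\vartheta|\le\frac{64\sqrt\epsilon}{c_0\kappa^3}<b.$$
Since $|x_b-x_{-b}|\ge2b$, the two transcript laws have total variation distance at least $1/2$. Their divergence is therefore at least $1/2$.

In (b), each sample contributes divergence at most $b\log\frac{1+b}{1-b}\le3b^2$, so the expected number of samples is at least $1/(6b^2)$. In (c), a sample at $x_t$ contributes $2b^2x_t^2$, so $\mathbb E\sum_tx_t^2\ge1/(4b^2)$. Both bounds have order $\kappa^6/\epsilon$. ∎
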